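# A square-root barrier for small cost-independent linear formulations of pickup and delivery with incompatibilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pickup and Delivery Problem with Incompatibilities, one vehicle serves $n$ requests, and a graph specifies which pairs may not be on board together. We study linear relaxations that may depend arbitrarily on this graph and use any auxiliary variables, but whose constraints do not depend on the travel costs.

For fixed $0<\varepsilon<1/2$ and all large $n$, we show that some graph forces every such relaxation with at most $2^{n^{\varepsilon/30}}$ inequalities to have integrality gap above $n^{1/2-\varepsilon}$. The instances have only two locations, and on each of them the degree equations and one coloring inequality give the exact optimum. The exponent $1/2$ is best possible: every graph has a relaxation with $O(n^3)$ inequalities and gap $O(\sqrt n)$ for all symmetric metric costs. No complexity assumption is used.

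**Keywords:** Pickup and delivery; Incompatibility; Extended formulations; Integrality gap

## 1. Introduction

Some goods cannot safely share a vehicle. Factorovich, Méndez-Díaz and Zabala (2020) modeled this restriction by the *Pickup and Delivery Problem with Incompatibilities* (PDPI), which asks for a cheapest single-vehicle route that never carries two conflicting requests at once. They proposed three integer programs and a Branch and Cut algorithm.

The most effective cuts in their experiments are the *coloring incompatibility subtour inequalities*. These are also the most expensive to separate. There are exponentially many of them, and each contains a chromatic number. Subtour and precedence constraints are just as numerous, but flow variables express them compactly. It is therefore natural to ask whether a better choice of variables could deliver the strength of the coloring inequalities, at least approximately.

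We allow unlimited preprocessing of the incompatibility graph and require only that the constraints be fixed before the costs are known. For fixed $0<\varepsilon<1/2$ and large $n$, we prove the following.

- For some graph on $n$ requests, every such linear formulation with at most $2^{n^{\varepsilon/30}}$ inequalities has gap above $n^{1/2-\varepsilon}$. This happens on instances with two locations, where the coloring inequalities are exact.
- Every graph has a formulation with $O(n^3)$ inequalities and gap at most $6\lceil\sqrt n\rceil+3$ on all symmetric metric costs.
- On the two-location costs defined in Section 3, every graph has a formulation with at most $2^{n^{3\varepsilon}}$ inequalities and gap at most $n^{1/2-\varepsilon}$. Thus the exponent in the size bound must be linear in $\varepsilon$.

Section 2 discusses earlier work, and Section 3 defines the model and the two-location costs. The upper bounds are in Section 4. Section 5 constructs the hard instances, and Section 6 proves the lower bound. Section 7 concludes.

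We finish with some notation. We write $[k]=\{1,\dots,k\}$. For a graph $I$, the subgraph induced by $S$ is $I[S]$, and $\alpha$ and $\chi$ denote the stability and chromatic numbers. The arcs leaving and entering $S$ form $\delta^+(S)$ and $\delta^-(S)$. Random variables with values in a finite set are *$r$-wise independent* if any $r$ or fewer of them are independent and uniform.

## 2. Literature review

Multicommodity flows are a standard way to strengthen routing models with precedences (Letchford and Salazar-González, 2016). For capacitated dial-a-ride, Charikar and Raghavachari (1998) and Gupta et al. (2010) proved polynomial gaps between preemptive and non-preemptive tours. Such examples defeat one particular lower bound.

The study of arbitrary linear formulations began with Yannakakis (1991). Fiorini et al. (2015) ruled out compact exact formulations of the TSP. Braun et al. (2015) and Braverman and Moitra (2013) obtained polynomial gaps for the clique problem, in a model where the constraints may not depend on the graph.

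For constraint satisfaction, Kothari et al. (2017) proved weakly exponential bounds for linear programs, and Kothari and Lin (2026) proved exponential bounds for semidefinite programs. A recent preprint (arXiv:2612.35578) uses bounded independence, as we do, and excludes subexponential formulations within a factor $1.0088$ for the metric TSP. That problem has compact formulations with constant gap.

Closest to our model is that of Bazzi et al. (2019), who let a stable set relaxation depend on the graph. They proved that polynomial size forces a superconstant gap, and they derived an $O(\sqrt n)$ upper bound from a result of Feige and Jozeph. Section 4 adapts the underlying idea of removing large stable sets first.

Stable set lower bounds have no evident transfer to PDPI. A vertex disappears from a stable set instance when it receives weight zero. A request must always be routed, and a misplaced request can force an extra trip. We know of no earlier gap growing with $n$ for arbitrary compact formulations of metric PDPI.

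Several of our tools are borrowed:

- The graph is a consistency graph in the style of Feige et al. (1996), built from a code and an expander as in Tulsiani (2009).
- Truncating a planted distribution is the pseudocalibration method of Barak et al. (2019). Brown-Cohen and Raghavendra (2019) applied it to linear formulations.
- Propositions 6 and 7 follow the global hypercontractivity arguments of Keevash et al. (2024) and Keller et al. (2023).
- Proposition 8 is the density-restoring decomposition of Göös et al. (2016, 2020).

We reprove the last two tools because we need them under limited independence. What is specific to this paper is the planted distribution, which covers an entire instance by a hidden subset of the batches of a route, and its analysis.

## 3. Formal definition and the two-location costs

Let $P=[n]$ be the set of pickups, and let $i+n$ be the delivery of $i$. The digraph $G=(V_G,A_G)$ has these $2n$ vertices, an origin $s$ and a destination $t$. Its arcs are $(s,i)$ and $(i+n,t)$ for $i\in P$, together with all arcs between distinct vertices of $[2n]$ except those of the form $(i+n,i)$.

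Let $I$ be a graph on $P$. A *route* is a Hamiltonian $s$–$t$ path that visits each pickup before its delivery and whose load is always stable in $I$. The incidence vector of a route $H$ is $x^H$, and $\mathrm{OPT}(c)=\min_H c\cdot x^H$. Costs are *metric* if they come from a symmetric distance on $V_G$ that satisfies the triangle inequality. Distinct vertices may share a location.

A *formulation for $I$* is a finite system $F$ of linear equations and inequalities, in $x\in\mathbb R^{A_G}$ and any auxiliary variables, such that every $x^H$ extends to a solution. Its *size* is its number of inequalities. Let $\mathrm{LP}_F(c)$ be the infimum of $c\cdot x$ over its real solutions. We say that $F$ has *gap at most $\rho$* on a class of costs if $\mathrm{OPT}(c)\le\rho\,\mathrm{LP}_F(c)$ throughout the class.

For a nonempty $S\subseteq P$, place the vertices of $S$ at one location and all other vertices at a second location at distance one. This gives the *two-location cost* $c^S$, with
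$$c^S\cdot x=x(\delta^+(S))+x(\delta^-(S)).$$

Inequality (36) of Factorovich et al. (2020), applied to $S\cup\{t\}$, reads $\sum_{i,j\in S}x_{i,j}\le |S|-\chi(I[S])$. If $I[S]$ has no edges, this is a subtour constraint. Under the degree equations it is equivalent to
$$x(\delta^+(S))\ge\chi(I[S]).\tag{1}$$

**Proposition 1.** *For every nonempty $S\subseteq P$, $\mathrm{OPT}(c^S)=2\chi(I[S])$. The degree equations and (1) imply $c^S\cdot x\ge \mathrm{OPT}(c^S)$.*

**Proof.** A route visits $S$ in maximal blocks of consecutive vertices, and its cost is twice the number of blocks. Each block is stable because it consists of consecutive pickups.

Conversely, take an optimal coloring of $I[S]$. Pick up and then deliver each color class in turn, and serve the other requests one at a time. This route has $\chi(I[S])$ blocks.

The last assertion holds because the degree equations give $x(\delta^-(S))=x(\delta^+(S))$. □

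## 4. Mathematical formulations

Fix $k\in[n]$ and put $\beta=\lceil\sqrt{n/k}\rceil$. Remove from $I$ disjoint stable sets with more than $k\beta$ vertices for as long as possible. At most $\beta$ sets are removed, and the remaining vertex set $R$ satisfies $\alpha(I[R])\le k\beta$. Let $\mathcal C$ be the family of nonempty stable subsets of $R$ with at most $k$ vertices.

The system $F_k$ contains the degree equations, a unit flow $g^v$ from $s$ to each $v\ne s$, and a unit flow $f^i$ from $i$ to $i+n$ for each $i\in R$. It also has variables $w_{C,e}\ge0$ for $C\in\mathcal C$ and $e\in A_G$. For each arc $e$ we impose
$$0\le g^v_e\le x_e,\qquad 0\le f^i_e\le\sum_{C\ni i}w_{C,e},\qquad \sum_{C\in\mathcal C}w_{C,e}\le\beta x_e.$$

On any arc of a route, the requests of $R$ that are on board split into at most $\beta$ members of $\mathcal C$. Hence $F_k$ is a formulation, and its size is $O(n^{k+2})$. We do not claim that it can be constructed efficiently.

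**Proposition 2.** *For every $I$, the formulation $F_1$ has gap at most $6\lceil\sqrt n\rceil+3$ on metric costs. The formulation $F_k$ has gap at most $(2+\ln k)\lceil\sqrt{n/k}\rceil$ on two-location costs.*

**Proof.** Let $x$ be part of a solution of $F_1$, and let $c$ be metric. The flows $g^v$ give $x(\delta^-(U))\ge1$ for every nonempty $U$ that avoids $s$. By Edmonds (1967), these inequalities and $x\ge0$ describe the dominant of the polytope of spanning arborescences rooted at $s$. So some spanning tree costs at most $c\cdot x$. Doubling it gives a closed walk from $s$ through all vertices, of length at most $2c\cdot x$. Moreover,
$$\sum_{i\in R}c_{i,i+n}\le\sum_{i\in R}c\cdot f^i\le\beta\,c\cdot x.$$

Serve each removed stable set in two laps of the walk, one for its pickups and one for its deliveries. Serve $R$ in one more lap, making a round trip from each $i\in R$ to $i+n$. Then go to $t$. Shortcutting gives a route of cost at most $(4\beta+2+2\beta+1)\,c\cdot x$.

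Now take a solution of $F_k$ and a nonempty $S\subseteq P$. For $i\in S\cap R$, the flow $f^i$ crosses $\delta^+(S)$. The weights $\sum_{e\in\delta^+(S)}w_{C,e}$ therefore cover $S\cap R$ fractionally, with total at most $\beta x(\delta^+(S))$. For sets of size at most $k$, the integral covering number is at most $1+\ln k$ times the fractional one (Lovász, 1975). Thus
$$\chi(I[S])\le\beta+(1+\ln k)\,\beta\,x(\delta^+(S)).$$
Since $x(\delta^+(S))=x(\delta^-(S))\ge1$, Proposition 1 completes the proof. □

## 5. A family of hard instances

Fix an integer $h\ge13$. Throughout Sections 5 and 6, $d$ is an integer that is sufficiently large in terms of $h$. Put
$$\kappa=h^2+h,\qquad N=d^h,\qquad M=d^6,\qquad T=2M^2,\qquad \nu=d^9.$$

By Bertrand's postulate there is a prime $p$ with $NT\le p^{h^2}\le2^{h^2}NT$. As $d$ is large, $p\ge\kappa$. Let $\Gamma\subseteq\mathbb F_p^\kappa$ consist of the evaluations at $1,\dots,\kappa$ of the polynomials of degree less than $h$. Let $\Omega=\mathbb F_p^\kappa/\Gamma$. Then
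$$|\Gamma|=p^h,\qquad|\Omega|=p^{h^2}\ge NT.$$

### 5.1. The incompatibility graph

An *assignment* is an array $y\in\mathbb F_p^{[\kappa]\times[\nu]}$. Given maps $\mu_1,\dots,\mu_N:[\kappa]\to[\nu]$, write $y[j]=(y_{i,\mu_j(i)})_{i\in[\kappa]}$.

**Proposition 3.** *The maps can be chosen so that, for a uniform assignment $y$, the cosets $y[j]+\Gamma$, $j\in[N]$, are $5M$-wise independent.*

**Proof.** Choose all values $\mu_j(i)$ independently and uniformly. For a nonempty $J\subseteq[N]$ and $j\in J$, call $(j,i)$ *shared* if $\mu_j(i)=\mu_{j'}(i)$ for another $j'\in J$. Call $J$ *bad* if every $j\in J$ lies in more than $h$ shared pairs.

If $J$ is bad and $|J|=\ell$, then at least $h\ell/2$ pairs repeat the value taken at a smaller index of $J$. The probability that some set of size at most $5M$ is bad is therefore at most
$$\sum_{\ell\ge1}N^\ell\,2^{\kappa\ell}\,(5M/\nu)^{h\ell/2}=\sum_{\ell\ge1}\big(2^\kappa(5/d)^{h/2}\big)^\ell<1.$$

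Fix maps with no such bad set. Every nonempty $J$ of size at most $5M$ then contains an index $j$ with at most $h$ shared positions. By interpolation, any $h$ coordinates of a vector of $\Gamma$ can be prescribed. Hence the vectors supported on the unshared positions map onto $\Omega$. It follows that $y[j]+\Gamma$ is uniform given all $y[j']$ with $j'\in J\setminus\{j\}$. Induction on $|J|$ finishes the proof. □

The requests are the pairs $(j,z)\in[N]\times\mathbb F_p^\kappa$. Two requests $(j,z)$ and $(j',z')$ are incompatible if $\mu_j(i)=\mu_{j'}(i)$ and $z_i\ne z'_i$ for some $i$. In the resulting graph $I$, each set
$$B(y)=\{(j,y[j]):j\in[N]\}$$
is stable, and every stable set lies in some $B(y)$. The number of requests is
$$N|\Omega|^{1+1/h}=O_h(d^{\,2h+13+12/h})\le d^{\,2h+14}.\tag{2}$$
We may add isolated requests. They will never belong to the sets $S(\omega)$ defined next, and the propositions below are unaffected.

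### 5.2. Random instances

Let $\mathcal A=[N]\times[M]$. For $\omega\in\Omega^{\mathcal A}$, define
$$S(\omega)=\{(j,z):z+\Gamma\in\{\omega_{j,1},\dots,\omega_{j,M}\}\}.$$

**Proposition 4.** *For uniform $\omega$, $\mathrm{OPT}(c^{S(\omega)})\ge2N|\Gamma|/d^{10}$ with probability at least $1-1/d$.*

**Proof.** For fixed $y$, the size of $B(y)\cap S(\omega)$ is at most the number of $(j,m)$ with $\omega_{j,m}=y[j]+\Gamma$. This number is binomial with mean $NM/|\Omega|\le1$, so it reaches $d^{10}$ with probability at most $1/(d^{10})!$.

There are $p^{\kappa\nu}=\exp(O_h(d^9\log d))$ assignments. Hence $\alpha(I[S(\omega)])\le d^{10}$ with probability at least $1-1/d$. Now use $|S(\omega)|\ge N|\Gamma|$ and Proposition 1. □

### 5.3. Planted instances

Let $\mathbf y=(y^1,\dots,y^T)$ consist of independent uniform assignments. For $\tau\in[T]$ and $\gamma\in\Gamma$, define the *batch*
$$B_{\tau,\gamma}=\{(j,y^\tau[j]+\gamma):j\in[N]\}.$$
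It is stable, since it equals $B(y')$ for the assignment $y'_{i,v}=y^\tau_{i,v}+\gamma_i$.

The route $H(\mathbf y)$ takes the batches in a fixed order. In each batch it picks up all requests not yet served and then delivers them. Afterwards it serves the remaining requests one at a time.

Let $\mathcal B=[N]\times[T]$ and $\xi_{j,\tau}=y^\tau[j]+\Gamma$. The array $\xi\in\Omega^{\mathcal B}$ is $5M$-wise independent.

Independently of $\mathbf y$, choose a uniform $M$-element set $\Phi\subseteq[T]$, and then independent uniform bijections $\pi_j:[M]\to\Phi$ for $j\in[N]$. They define an injection
$$\psi:\mathcal A\to\mathcal B,\qquad\psi(j,m)=(j,\pi_j(m)).$$
The set $S(\xi\circ\psi)$ is exactly the union of the batches with $\tau\in\Phi$.

**Proposition 5.** $\mathbb E\big[c^{S(\xi\circ\psi)}\cdot x^{H(\mathbf y)}\big]\le4M|\Gamma|$.

**Proof.** Fix $\psi$ and count the blocks in which the route visits $S(\xi\circ\psi)$. Each of the $M|\Gamma|$ batches with $\tau\in\Phi$ contributes at most one block.

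A batch with $\tau\notin\Phi$ contributes at most the number of $j$ such that $\xi_{j,\tau}=\xi_{j,\tau'}$ for some $\tau'\in\Phi$. This number has expectation at most $NM/|\Omega|\le M/T$, and there are at most $T|\Gamma|$ such batches.

Requests outside all batches contribute nothing. So the expected number of blocks is at most $2M|\Gamma|$. □

## 6. Polyhedral analysis

Random instances are expensive and planted instances are cheap. We will show that the average bound of a small formulation on random instances cannot substantially exceed the average planted cost.

### 6.1. Three analytic tools

For a finite index set $\mathcal V$, norms and inner products of functions on $\Omega^{\mathcal V}$ refer to the uniform measure. We use the orthogonal Efron–Stein decomposition (O'Donnell, 2014, Chapter 8):
$$g=\sum_{U\subseteq\mathcal V}g^{=U},\qquad g^{=U}=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\mathbb E[g\mid\omega_V].$$
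The sums over $|U|=\ell$ and $|U|\le\ell$ are denoted by $g^{=\ell}$ and $g^{\le\ell}$. We say that $g$ has *level* $\ell$ if $g=g^{=\ell}$, and *degree at most* $\ell$ if $g=g^{\le\ell}$. For $w\in\Omega^V$, let $g_{V,w}$ be the function $\sum_{U\supseteq V}g^{=U}$ with the coordinates in $V$ set to $w$.

**Proposition 6.** *If $g$ has level $\ell$ and $q\ge2$ is even, then $\|g\|_q\le(4q)^\ell\max_{V,w}\|g_{V,w}\|_2$, where $V=\emptyset$ is allowed.*

**Proof.** Let $\rho=1/(2q)$ and $T_\rho g=\sum_U\rho^{|U|}g^{=U}$. We claim that every $g$ with values in a Euclidean space satisfies
$$\|T_\rho g\|_q^q\le\sum_V\mathbb E_w\|g_{V,w}\|_2^q.\tag{3}$$

For one coordinate, write $g=\bar g+g_0$ with $\bar g=\mathbb Eg$, and expand $|\bar g+\rho g_0|^q$ in powers of $\rho$. The linear term has mean zero. For $2\le i\le q$, the term of order $i$ is at most
$$(q\rho)^i|\bar g|^{q-i}|g_0|^i\le2^{-i}\big(|\bar g|^{q-2}|g_0|^2+|g_0|^q\big).$$
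Hence
$$\|T_\rho g\|_q^q\le|\bar g|^q+|\bar g|^{q-2}\|g_0\|_2^2+\|g_0\|_q^q\le\|g\|_2^q+\|g_0\|_q^q,$$
which is (3).

For more coordinates, apply this inequality in the first coordinate, and then apply induction to the two resulting terms. In the first term, regard $g$ as a function of the other coordinates with values in the $L^2$ space of the first coordinate. This yields the sets $V$ that avoid the first coordinate. In the second term, fix the first coordinate. This yields the sets $V$ that contain it.

Finally, if $g$ has level $\ell$, then $\sum_V\mathbb E_w\|g_{V,w}\|_2^2=2^\ell\|g\|_2^2$. So the right side of (3) is at most $2^\ell\max_{V,w}\|g_{V,w}\|_2^q$, while the left side is $(2q)^{-\ell q}\|g\|_q^q$. □

Now let $\zeta\in\Omega^{\mathcal V}$ be $r$-wise independent on a finite probability space, and let $f$ be a random variable on that space. For $|U|\le r$, the formula above, with $\mathbb E[f\mid\zeta_V]$ in place of $\mathbb E[g\mid\omega_V]$, defines a function $f^{=U}$ on $\Omega^{\mathcal V}$. For $g$ of level $\ell\le r$, conditioning on $\zeta_U$ in each term gives
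$$\mathbb E[f\,g(\zeta)]=\langle f^{=\ell},g\rangle.\tag{4}$$
Also, $\mathbb E[g(\zeta)^q]=\|g\|_q^q$ whenever $q$ is even and $g$ has degree at most $r/q$.

Set $\Lambda=42d$.

**Proposition 7.** *Let $0\le\ell\le d$, and let $\zeta$ be $2d\ell$-wise independent. Suppose that $0\le f\le4^d$ and that $\mathbb E[f\mid\zeta_U]\le\Lambda^{|U|}$ whenever $|U|\le\ell$. Then $\|f^{=\ell}\|_2\le(43d)^\ell$.*

**Proof.** We use induction on $\ell$. The case $\ell=0$ is the hypothesis $\mathbb Ef\le1$.

Let $g=f^{=\ell}$ and $1\le|V|\le\ell$. The function $g_{V,w}$ is a signed sum over $V'\subseteq V$. The term for $V'$ is the level $\ell-|V|$ part, in the coordinates outside $V$, of $f$ conditioned on $\zeta_{V'}=w_{V'}$. After division by $\Lambda^{|V'|}$, this conditioned variable satisfies the hypotheses for $\ell-|V|$. Therefore
$$\|g_{V,w}\|_2\le(1+\Lambda)^{|V|}(43d)^{\ell-|V|}\le(43d)^\ell.$$
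For $|V|>\ell$ we have $g_{V,w}=0$.

Suppose that $\|g\|_2>(43d)^\ell$. Then the maximum in Proposition 6 is $\|g\|_2$. Take $q=2d$, so that $(\mathbb Ef^{q/(q-1)})^{(q-1)/q}\le(4^d)^{1/q}=2$. By (4) and Hölder's inequality,
$$\|g\|_2^2=\mathbb E[f\,g(\zeta)]\le2\|g\|_q\le2(8d)^\ell\|g\|_2,$$
a contradiction. □

A *cylinder of size $v$* is an event that prescribes $v$ coordinates of $\zeta$.

**Proposition 8.** *Let $\zeta$ be $d$-wise independent and let $0\le f\le1$. Then $f=f_0+\sum_{i\ge1}f_i$, where all terms take values in $[0,1]$ and the following hold.*

1. *Each $f_i$ with $i\ge1$ vanishes outside a cylinder of size $v_i\in[d]$, and $\sum_{i\ge1}(\Lambda/|\Omega|)^{v_i}\le3d$.*
2. *Either $\mathbb Ef_0\le4^{-d}$, or $\mathbb E[f_0\mid\zeta_U]\le\Lambda^{|U|}\,\mathbb Ef_0$ whenever $|U|\le d$.*

**Proof.** Start with $f_0=f$. While the second property fails, choose a violating cylinder, let $f_i$ be the part of $f_0$ on it, and subtract $f_i$ from $f_0$. The support shrinks, so the process stops.

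Let $m_i$ be the mean of $f_0$ after step $i$. The choice of the cylinder gives $(\Lambda/|\Omega|)^{v_i}\le(m_{i-1}-m_i)/m_{i-1}$. This ratio is at most $1$ at the last step and at most $\ln(m_{i-1}/m_i)$ at the others. The mean before the last step exceeds $4^{-d}$, so the sum is at most $1+d\ln4\le3d$. □

### 6.2. Averaging over the hidden batches

We return to $\mathbf y$, $\xi$ and $\psi$. A *condition of size $u$* is an event $\sigma$ of positive probability that prescribes, for each index $v$ in a $u$-element set $W\subseteq\mathcal B$, both the value $\xi_v$ and the possibly empty preimage $\psi^{-1}(v)$. We only consider $u\le2d$.

Write $\mathcal A_\sigma=\mathcal A\setminus\psi^{-1}(W)$ and $\mathcal B_\sigma=\mathcal B\setminus W$. Given $\sigma$:

- $\mathbf y$ and $\psi$ are still independent;
- $\psi$ injects $\mathcal A_\sigma$ into $\mathcal B_\sigma$;
- the coordinates of $\xi$ in $\mathcal B_\sigma$ are $4M$-wise independent.

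For a function $g$ on $\Omega^{\mathcal A_\sigma}$, define a function on $\Omega^{\mathcal B_\sigma}$ by
$$(K_\sigma g)(\zeta)=\mathbb E_\psi[g(\zeta\circ\psi)\mid\sigma].$$
Put $\theta=24d/M=24/d^5$.

**Proposition 9.** *If $g$ has level $\ell$, then so does $K_\sigma g$, and $\|K_\sigma g\|_2\le\theta^{\min(\ell,d)/2}\|g\|_2$.*

**Proof.** Levels are preserved because $\psi$ is injective. The case $\ell=0$ is immediate.

Let $\psi$ and $\psi'$ be independent copies conditioned on $\sigma$, with sets $\Phi$ and $\Phi'$. Let $Q=\{v\in\mathcal A_\sigma:\psi(v)\in\psi'(\mathcal A_\sigma)\}$, and define $Q'$ symmetrically. Write $g_Q=\sum_{V\subseteq Q}g^{=V}$. In the product $g(\zeta\circ\psi)\,g(\zeta\circ\psi')$, average out the coordinates that appear in only one factor. The Cauchy–Schwarz inequality and symmetry then give
$$\|K_\sigma g\|_2^2\le\mathbb E\big[\|g_Q\|_2\|g_{Q'}\|_2\big]\le\mathbb E\|g_Q\|_2^2=\sum_{|V|=\ell}\Pr[V\subseteq Q]\,\|g^{=V}\|_2^2.$$
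The probability can only decrease as $V$ grows. It therefore suffices to prove $\Pr[V\subseteq Q]\le\theta^\ell$ for $1\le|V|=\ell\le d$.

The condition forces at most $2d$ elements of $[T]$ into or out of $\Phi$, and all sets consistent with this are equally likely. Let $Z$ count the unforced elements of $\Phi\cap\Phi'$. Then
$$\Pr[Z\ge i]\le\binom Mi\Big(\frac M{T-2d}\Big)^i\le\frac1{i!}.$$

Given $\Phi$ and $\Phi'$, the bijections $\pi_j$ are independent. The free values of each are drawn without replacement from at least $M-2d\ge M/2$ elements, of which at most $2d+Z$ lie in $\Phi'$. Using $\ell\le d$, we obtain
$$\Pr[V\subseteq Q]\le\mathbb E\Big(\frac{2d+Z}{M/2}\Big)^\ell\le\Big(\frac{4d}M\Big)^\ell\,\mathbb Ee^{Z/2}\le\Big(\frac{4d}M\Big)^\ell e^{\sqrt e}\le\theta^\ell,$$
because $e^{\sqrt e}<6$. □

### 6.3. An almost nonnegative bilinear form

For a function $a$ on $\Omega^{\mathcal A_\sigma}$ and a function $b$ of $\mathbf y$, define
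$$L_\sigma(a,b)=\mathbb E\big[a^{\le2M}(\xi\circ\psi)\,b\mid\sigma\big].$$
If $g$ has degree at most $2M$, then $4M$-wise independence and the Cauchy–Schwarz inequality give
$$\big|\mathbb E[g(\xi\circ\psi)\,b\mid\sigma]\big|=\big|\mathbb E[(K_\sigma g)(\xi)\,b\mid\sigma]\big|\le\|K_\sigma g\|_2\;\mathbb E[b^2\mid\sigma]^{1/2}.\tag{5}$$

**Proposition 10.** *If $\sigma$ has size $u\le2d$ and $a,b$ take values in $[0,1]$, then $L_\sigma(a,b)\ge-2^{u+1-d}$.*

**Proof.** By (5) and Proposition 9, $|L_\sigma(a,b)|\le1$. This settles the case $u\ge d$. Let $u<d$, and assume the statement for all larger sizes up to $2d$.

*Step 1: refining the condition.* Let $\sigma'$ extend $\sigma$ by $v\in[d]$ further indices. It fixes $\xi\circ\psi$ on $U=\mathcal A_\sigma\setminus\mathcal A_{\sigma'}$, say to $w$, and $|U|\le v$. A subscript $w$ will denote restriction to these values. Put
$$\Delta_w=(a^{\le2M})_w-(a_w)^{\le2M}.$$

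Let $E_Y$ denote averaging over the coordinates in $Y$. For $V\subseteq U$, let
$$a^{[V]}=\sum_{Y:\,Y\cap U=V}a^{=Y}=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}E_{U\setminus V'}\,a.$$
Then $-\Delta_w$ is the sum, over $V\subseteq U$, of the parts of $(a^{[V]})_w$ with levels in $(2M-|V|,\,2M]$. In particular, all levels of $\Delta_w$ lie between $d$ and $2M$. Since $\theta\le1/4$, inequality (5) and Proposition 9, applied to $\sigma'$, give
$$\mathbb E\big[a^{\le2M}(\xi\circ\psi)\,b\mid\sigma'\big]\ge L_{\sigma'}(a_w,b)-2^{-d}\|\Delta_w\|_2.\tag{6}$$

With $\eta(w)=\|a_w\|_2$, the triangle inequality gives $\|\Delta_w\|_2\le\sum_{V'\subseteq V\subseteq U}(E_{U\setminus V'}\eta)(w)$. The sum has at most $3^v$ terms. Hence, averaging over uniform $w$ in the second bound,
$$\|\Delta_w\|_2\le3^v,\qquad\mathbb E_w\|\Delta_w\|_2\le3^v\,\mathbb E_w\|a_w\|_2.\tag{7}$$

*Step 2: functions supported on a cylinder.* Suppose that $a$ or $b$ vanishes outside a cylinder of size $v\in[d]$, with coordinates in $\mathcal A_\sigma$ or $\mathcal B_\sigma$ respectively. We claim that
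$$L_\sigma(a,b)\ge-|\Omega|^{-v}\big(2^{u+v+1-d}+3^v2^{-d}\big)\ge-(7/|\Omega|)^v\,2^{u-d}.\tag{8}$$

If $b$ has this support, the cylinder has conditional probability $|\Omega|^{-v}$. Partition it into conditions of size $u+v$ according to the preimages of its indices under $\psi$. On each part, apply (6), the induction hypothesis and the first bound in (7).

If $a$ vanishes outside $\{\omega_U=w^*\}$, partition $\sigma$ according to $\psi|_U$ and $w=(\xi\circ\psi)_U$. The parts are conditions of size $u+v$, and $w$ is uniform given $\psi|_U$. For $w\ne w^*$ we have $a_w=0$. Thus the first term on the right of (6) vanishes except with probability $|\Omega|^{-v}$, and $\mathbb E_w\|a_w\|_2\le|\Omega|^{-v}$. The induction hypothesis and the second bound in (7) give (8).

*Step 3: general functions.* Apply Proposition 8 to $a$ under the uniform measure. Apply it also to $b$ under the law of $\mathbf y$ given $\sigma$, using the coordinates of $\xi$ in $\mathcal B_\sigma$. Then
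$$L_\sigma(a,b)=\sum_{i\ge1}L_\sigma(a_i,b)+\sum_{i\ge1}L_\sigma(a_0,b_i)+L_\sigma(a_0,b_0).$$
By (8), each of the two sums is at least $-(7/\Lambda)\cdot3d\cdot2^{u-d}=-2^{u-d-1}$. It remains to show that $L_\sigma(a_0,b_0)\ge-2^{-d}$.

If $a_0$ or $b_0$ has mean at most $4^{-d}$, this follows from (5). Otherwise, divide $a_0$ and $b_0$ by their means to obtain $f$ and $f'$. Both have mean one and second moment at most $4^d$. Both satisfy the hypotheses of Proposition 7 for every $\ell\le d$, because $2d^2\le4M$.

We treat the levels $1,\dots,d$ of $f$ by (4) and the higher levels by (5). Together with Proposition 9, this gives
$$\begin{aligned}L_\sigma(f,f')&\ge1-\sum_{\ell=1}^d\|K_\sigma f^{=\ell}\|_2\,\|(f')^{=\ell}\|_2-\theta^{d/2}4^d\\&\ge1-\sum_{\ell\ge1}\big(\sqrt\theta\,(43d)^2\big)^\ell-(4\sqrt\theta)^d.\end{aligned}$$
Since $\sqrt\theta\,(43d)^2=O(d^{-1/2})$, the last expression is positive for large $d$. □

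### 6.4. The lower bound

**Theorem 1.** *Fix $0<\varepsilon<1/2$. For every sufficiently large $n$, there are a graph $I$ on $n$ requests and a probability distribution on nonempty sets $S\subseteq P$ with the following property. Every formulation $F$ for $I$ of size at most $2^{n^{\varepsilon/30}}$, fixed before $S$ is drawn, satisfies*
$$\mathrm{LP}_F(c^S)<\frac{\mathrm{OPT}(c^S)}{n^{1/2-\varepsilon}}$$
*with probability at least $1-n^{-\varepsilon/30}$.*

**Proof.** Choose an integer $h$ with $24/\varepsilon<2h+14<30/\varepsilon$. Such an $h$ exists and exceeds $13$. Let $d=\lfloor n^{1/(2h+14)}\rfloor$. By (2), we can pad the graph of Section 5 with isolated requests until it has exactly $n$. Take $S=S(\omega)$ with $\omega$ uniform.

Add the inequalities $x\ge0$ to $F$, which can only raise its value. It now has $r\le2^{n^{\varepsilon/30}}+|A_G|$ inequalities, and $\lambda(\omega)=\mathrm{LP}_F(c^{S(\omega)})$ is finite and nonnegative.

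For each $\mathbf y$, fix a solution of $F$ that extends $x^{H(\mathbf y)}$, and let $b_i(\mathbf y)\ge0$ be its slack in inequality $i$. Linear programming duality provides multipliers $a_i(\omega)\ge0$ such that, for all $\omega$ and $\mathbf y$,
$$\sum_{e\in A_G}c_e^{S(\omega)}x_e^{H(\mathbf y)}-\lambda(\omega)=\sum_{i=1}^ra_i(\omega)\,b_i(\mathbf y).\tag{9}$$
Discard the terms with $b_i\equiv0$, and rescale the others so that $\max b_i=1$. The left side of (9) is at most $2n+1$, so $a_i\le2n+1$.

Let $L$ be the form $L_\sigma$ for the condition of size zero. By bilinearity, it extends to a linear functional on functions of $(\omega,\mathbf y)$. We apply it to each part of (9).

- Each $c_e^{S(\omega)}$ depends on at most $2M$ coordinates of $\omega$, so truncation leaves it unchanged. The first sum is therefore mapped to the expectation in Proposition 5.
- By limited independence, $L(\lambda,1)=\mathbb E_\omega\lambda(\omega)$.
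- By Proposition 10, the right side is mapped to at least $-r(2n+1)2^{1-d}$.

Since $d/n^{\varepsilon/30}\to\infty$, we conclude that for large $n$
$$\mathbb E_\omega\lambda(\omega)\le4M|\Gamma|+r(2n+1)2^{1-d}\le5d^6|\Gamma|.$$

By Markov's inequality and Proposition 4, with probability at least $1-6/d\ge1-n^{-\varepsilon/30}$ we have both
$$\lambda(\omega)<d^7|\Gamma|\qquad\text{and}\qquad\mathrm{OPT}(c^{S(\omega)})\ge2d^{h-10}|\Gamma|.$$
Finally,
$$\frac{h-17}{2h+14}=\frac12-\frac{24}{2h+14}>\frac12-\varepsilon,$$
so $d^{h-17}\ge n^{1/2-\varepsilon}$ for large $n$. □

**Corollary 1.** *Fix $0<\varepsilon<1/2$, let $n$ be sufficiently large, and let $I$ be the graph of Theorem 1.*

1. *Suppose a formulation for $I$ implies the degree equations and the weakened coloring inequalities $x(\delta^+(S))\ge\chi(I[S])/n^{1/2-\varepsilon}$ for all $S\subseteq P$. Then its size exceeds $2^{n^{\varepsilon/30}}$.*
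2. *Every formulation for $I$ of size at most $2^{n^{\varepsilon/30}}$ has gap above $n^{1/2-\varepsilon}$ on costs given by $2n+2$ distinct points of a line.*
3. *The least size that suffices, for every graph on $n$ requests, to achieve gap at most $n^{1/2-\varepsilon}$ on two-location costs lies between $2^{n^{\varepsilon/30}}$ and $2^{n^{3\varepsilon}}$.*

**Proof.** The first statement follows from Proposition 1 and Theorem 1.

For the second, fix $S$ and a solution $x$ of the formulation with $n^{1/2-\varepsilon}\,c^S\cdot x<\mathrm{OPT}(c^S)$. Both sides are continuous in the costs. The inequality therefore survives a small perturbation of the two locations into distinct points.

For the third, combine Theorem 1 with Proposition 2 for $k=\min\{n,\lceil n^{5\varepsilon/2}\rceil\}$. □

## 7. Conclusions

Under symmetric metric costs, the best worst-case gap of polynomial-size, cost-independent linear formulations of PDPI is $n^{1/2+o(1)}$. The lower bound applies to any compact model, even after adding a pool of valid inequalities chosen in advance, as long as the total size stays within the bound of Theorem 1.

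The theorem does not restrict cuts found after the costs are known. One such cut closes the gap on each of our two-location instances. This supports the decision of Factorovich et al. (2020) to generate coloring inequalities by separation, since in the worst case no compact linear reformulation can replace them, even approximately.

Our hard graphs are specially constructed, and we make no claim about the random graphs used in their experiments. Two questions remain open: whether the same barrier holds for semidefinite formulations of PDPI, and what the best constant is in the size exponent $\varepsilon/30$.

## References

Barak, B., Hopkins, S., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A., 2019. A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. 48.

Bazzi, A., Fiorini, S., Pokutta, S., Svensson, O., 2019. No small linear program approximates vertex cover within a factor 2−ε. Math. Oper. Res. 44.

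Braun, G., Fiorini, S., Pokutta, S., Steurer, D., 2015. Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40.

Braverman, M., Moitra, A., 2013. An information complexity approach to extended formulations. Proc. STOC.

Brown-Cohen, J., Raghavendra, P., 2019. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

Charikar, M., Raghavachari, B., 1998. The finite capacity dial-a-ride problem. Proc. FOCS.

Edmonds, J., 1967. Optimum branchings. J. Res. Nat. Bur. Standards 71B.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, 2026. arXiv:2612.35578.

Factorovich, P., Méndez-Díaz, I., Zabala, P., 2020. Pickup and delivery problem with incompatibility constraints. Comput. Oper. Res. 113, 104805.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M., 1996. Interactive proofs and the hardness of approximating cliques. J. ACM 43.

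Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R., 2015. Exponential lower bounds for polytopes in combinatorial optimization. J. ACM 62.

Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D., 2016. Rectangles are nonnegative juntas. SIAM J. Comput. 45.

Göös, M., Pitassi, T., Watson, T., 2020. Query-to-communication lifting for BPP. SIAM J. Comput. 49.

Gupta, A., Hajiaghayi, M., Nagarajan, V., Ravi, R., 2010. Dial a ride from k-forest. ACM Trans. Algorithms 6.

Keevash, P., Lifshitz, N., Long, E., Minzer, D., 2024. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc. 37.

Keller, N., Lifshitz, N., Marcus, O., 2023. Sharp hypercontractivity for global functions. arXiv:2307.01356.

Kothari, P.K., Lin, A.D., 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kothari, P.K., Meka, R., Raghavendra, P., 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. Proc. STOC.

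Letchford, A.N., Salazar-González, J.-J., 2016. Stronger multi-commodity flow formulations of the (capacitated) sequential ordering problem. Eur. J. Oper. Res. 251.

Lovász, L., 1975. On the ratio of optimal integral and fractional covers. Discrete Math. 13.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Tulsiani, M., 2009. CSP gaps and reductions in the Lasserre hierarchy. Proc. STOC.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43.
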